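# Quantile-Regret Minimisation in Multi-Armed Bandits Without Recall

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine what a bandit algorithm must remember about arms to which it can never return. The algorithm holds one arm at a time and draws new arms from an unknown distribution. Over $T$ pulls, it competes with the $(1-\rho)$-th quantile of their means. We prove matching upper and lower bounds for three kinds of memory. If only one of $S$ states passes from each arm to the next, the minimax quantile regret is $\Theta\big(T\ln(1/\rho)/(S\ln T)\big)$, provided $S$ is polynomially smaller than $\sqrt{\rho T}$. If only the count of discarded arms is kept, it is $\Theta(\sqrt{(T/\rho)\ln\ln T})$. With a constant number of words it is $\Theta(\sqrt{T/\rho})$, the same as with unlimited memory and recall. The last algorithm does not need the horizon, and also attains the optimal trade-off when $\rho$ is unknown.

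## 1. Introduction

In this paper, we study *non-recalling* algorithms for infinitely many-armed bandits. After each pull, such an algorithm either keeps its arm or abandons it for good. The restriction arises, for example, when a dismissed crowd-worker cannot be hired again.

Roy Chaudhuri and Kalyanakrishnan (2019) obtained sub-linear quantile regret with an arm memory of size $M\ge2$. They observed that with $M=1$ a switch destroys the statistics gathered so far, and their experiments mostly favoured $M\ge2$ over the classical non-recalling strategies. We ask how much of the lost experience is actually needed: *what must pass from one arm to the next for the quantile regret to be small?*

**Background and Problem Setup.** An instance is a distribution $P_{\mathcal A}$ over arms. Arm $a$ yields i.i.d. rewards in $[0,1]$ with mean $\mu_a$. Each independent draw from $P_{\mathcal A}$ gives a new arm, about which the algorithm learns only through rewards. With $a_t$ the arm pulled at time $t$, define

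$$\mu_\rho=\inf\{x:\Pr\{\mu_a\le x\}\ge1-\rho\},\qquad R_T(\rho)=T\mu_\rho-\sum_{t=1}^T\mathbb E[\mu_{a_t}]. \tag{1}$$

Here $\rho\in(0,1)$. We always have $\Pr\{\mu_a\ge\mu_\rho\}\ge\rho$. If the largest mean has probability greater than $\rho$, it equals $\mu_\rho$.

**Memory Model.** A *rule* is a possibly randomised stopping time $\tau\in\{1,2,\dots,\infty\}$ of one arm's rewards. The arm is discarded after $\tau$ pulls. Besides general non-recalling algorithms, we consider two sub-classes.

**Definition (Index-only).** The algorithm fixes rules $\tau_1,\tau_2,\dots$ in advance, and applies $\tau_i$ to the $i$-th arm using fresh coins.

**Definition ($S$-state).** Each arm starts in one of $S$ states, which determines its rule. The state handed to the next arm depends only on this state, this arm's rewards, and coins tossed while it was held. Working memory is unrestricted while an arm is held, but nothing else survives a switch, not even the time.

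**Problem Definition.** The minimax quantile regret of a class is $\inf\sup R_T(\rho)$, over algorithms in the class (given $T$ and $\rho$) and over instances. When stating minimax rates, we fix $\eta\in(0,1)$, take $T$ large enough in terms of $\eta$, and assume

$$T^{\eta-1}\le\rho\le1/16. \tag{2}$$

The constants in these rates depend only on $\eta$.

**Contributions.**

1. In Section 4 we show that the minimax rate of index-only algorithms is $\Theta(\sqrt{(T/\rho)\ln\ln T})$. Thus forgetting every past reward costs a factor of order exactly $\sqrt{\ln\ln T}$.
2. In Section 5 we remove this factor with a non-recalling algorithm that uses $O(1)$ words. It attains the unrestricted minimax rate $\Theta(\sqrt{T/\rho})$. Without knowing $T$ or $\rho$, it attains $O(\sqrt T/\rho)$ for all $T$ and $\rho$ together.
3. In Section 6 we show that the minimax rate of $S$-state algorithms is $\Theta\big(T\ln(1/\rho)/(S\ln T)\big)$ when $S^2\le\rho T^{1-\eta}$. For every $S$, it is $T/S+\sqrt{T/\rho}$ up to logarithmic factors. Hence $\frac12\log_2(\rho T)\pm O(\ln\ln T)$ bits must cross each switch for near-optimal regret, and that many suffice.

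## 2. Related Work

Bandits with finite memory go back to Robbins (1956) and Cover (1968). Herschkorn et al. (1996) studied the long-run average reward of non-recalling policies on Bernoulli arms. Their stationary and non-stationary policies are the models for our $1$-state and index-only classes. Berry et al. (1997), Bonald and Proutière (2013), and Chan and Hu (2018) proved regret bounds for non-recalling policies, assuming that the best possible mean is known and the prior is regular near it.

The closest idea to our algorithms is that of Chan and Hu, who discard an arm when its confidence bound crosses a target. For unknown priors they relax the target as losses accumulate, but that version revisits old arms.

Quantile regret is due to Roy Chaudhuri and Kalyanakrishnan (2018), who obtained $O(1/\rho+\sqrt{(T/\rho)\log(\rho T)})$ for known $\rho$. Their bounded-memory algorithm (2019) handles unknown $\rho$ with $M\ge2$, and its bound grows roughly as $\rho^{-4.89}+T^{0.81}$. When an unknown fraction $T^{-\alpha}$ of the arms is optimal, Zhu and Nowak (2020) obtained $O(T^{\max\{\beta,1+\alpha-\beta\}}\log^{5/2}T)$ for a chosen $\beta\ge1/2$, and proved these exponents Pareto optimal. For a known number $A\le K/2$ of optimal arms among $K$, a recent preprint (arXiv:2612.40129) sharpens the rate of Ji et al. (2026) to $\Theta(\sqrt{KT/A})$. All these algorithms return to earlier arms. Theorem 5.1 matches or improves their rates without doing so.

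Liau et al. (2018) and Huang et al. (2026) bound the space used on finite instances, where every arm stays accessible. In streaming models, one pass with small memory forces regret of order $T^{2/3}$ against the best arm (Maiti et al., 2021; Agarwal et al., 2022). We know of no earlier minimax rates for the quantile regret of our three classes.

## 3. Key Intuitions

An algorithm that holds one arm cannot compare two arms, but it can compare an arm with a threshold. We start the threshold near $1$ and lower it by $1/B$ at each discard. While it is too high, poor arms are discarded quickly. Once it falls below $\mu_\rho$, some arm is retained within about $1/\rho$ draws, so it overshoots by about $1/(\rho B)$. Good arms recur, so each test may err with constant probability, an observation also used by de Heide et al. (2021).

**Standard Facts.** Let $Y_n$ be the sum of an arm's first $n$ rewards. Write $\mathbb P_u,\mathbb E_u$ for a Bernoulli arm of mean $u$, and $\mathrm{kl}$ for the Bernoulli divergence. Let $x^+=\max\{x,0\}$ and $x\wedge y=\min\{x,y\}$.

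- **(F1)** For an arm of mean $\mu$, $\Pr\{\exists n\le m:Y_n\le n\mu-x\}\le e^{-2x^2/m}$ for $x>0$, and likewise for upward deviations (Hoeffding, 1963).
- **(F2)** For $n$ rewards, $\ln\frac{d\mathbb P_u}{d\mathbb P_w}=-\int_u^w\frac{Y_n-nx}{x(1-x)}\,dx$. Also $\mathrm{kl}(u,w)\le6(u-w)^2$ when $w\in[1/4,3/4]$.
- **(F3)** If the event $A$ is determined at a bounded stopping time $\tau$, then $\mathrm{kl}(u,w)\,\mathbb E_u\tau\ge\mathrm{kl}(\mathbb P_u(A),\mathbb P_w(A))$ (Kaufmann et al., 2016, Lemma 1).

**Threshold Tests.** Let $\theta\in[0,1]$, and let $\phi\ge0$ be concave and non-decreasing on $[0,\infty)$. The *test* $(\theta,\phi)$ is the rule $\tau=\min\{n\ge1:Y_n<n\theta-\phi(n)\}$.

**Lemma 3.1.** *Suppose the arm has mean $\theta-d$ with $d>0$. For each positive integer $N$, the quantity $m=\mathbb E[\tau\wedge N]$ satisfies $dm\le\phi(m)+1$. In particular, if $\phi(n)=\sqrt{\Lambda n}$ with $\Lambda\ge1$, then $\mathbb E\tau\le4\Lambda/d^2$.*

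*Proof.* At $n=\tau\wedge N$ the test has not stopped earlier, so $n\theta-Y_n\le\phi(n)+1$. Apply Wald's identity and Jensen's inequality. In the special case, $m\ge1$ gives $dm\le2\sqrt{\Lambda m}$. ∎

**Sweeps.** For a positive integer $B$, a *sweep* gives its $i$-th arm a test $\tau_i$ with threshold $\theta_i=1-i/B$. Arm $B$ has threshold $0$ and is never discarded.

Write $v=\mu_\rho$ and $q=1-\rho/2$, and let $i_0$ be the number of thresholds above $v$. Let $\mu_i$ be the mean of the $i$-th arm. For $\epsilon>0$, put

$$\Delta_i=(\theta_i\wedge v)-\mu_i,\qquad \kappa_i=\mathbb E\big[\Delta_i\mathbf 1\{\Delta_i>\epsilon\}\tau_i\big],$$

$$Z_{\rm hi}=\sum_{i\le i_0}\kappa_i,\qquad Z_{\rm lo}=\sum_{j=1}^{B-i_0}q^{j-1}\kappa_{i_0+j}.$$

**Lemma 3.2.** *Suppose every arm whose mean is at least its threshold survives $L$ pulls with probability at least $1/2$. Then, over at most $L$ pulls of the sweep,*

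$$\mathbb E\sum_t(v-\mu_{a_t})^+\le L\epsilon+\frac{2L}{\rho B}+Z_{\rm hi}+Z_{\rm lo}.$$

*Proof.* We have $(v-\mu_i)^+\le\epsilon+(v-\theta_i)^++\Delta_i\mathbf 1\{\Delta_i>\epsilon\}$. Each arm after $i_0$ survives with probability at least $\rho/2$, so arm $i_0+j$ is reached with probability at most $q^{j-1}$. Since $v-\theta_{i_0+j}\le j/B$, the largest $(v-\theta_i)^+$ reached has expectation at most $\sum_jq^{j-1}/B\le2/(\rho B)$. Whether arm $i$ is reached is independent of that arm, which gives the last two terms. ∎

The $\mu_i$ are identically distributed. To bound $Z_{\rm hi}$, it therefore suffices to fix one mean $v-\Delta$ and sum its cost over the thresholds. No logarithm arises, because

$$\sum_{j\ge0}\frac{\Delta}{(\Delta+j/B)^2}\le\frac1\Delta+B\le2B\qquad\text{for }\Delta\ge1/B. \tag{3}$$

## 4. Index-Only Algorithms

### 4.1 Algorithm and Quantile-Regret Analysis

> **Algorithm 1: DT (Descending Threshold).**
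> **Input:** horizon $T\ge2$, integer $B\ge1$.
>
> Set $\Lambda=\ln(2\log_2(2T))$. For $i=1,2,\dots$, draw an arm and pull it until $Y_n<n(1-i/B)-\sqrt{\Lambda n}$.

**Theorem 4.1.** *For every $\rho$, DT incurs $R_T(\rho)\le16\Lambda B+3T/(\rho B)$. The choice $B=\lceil\sqrt{T/(\rho\Lambda)}\rceil$ gives $O(\sqrt{(T/\rho)\ln\ln T})$.*

*Proof.* By (F1), an arm whose mean is at least its threshold is discarded during $2^j\le n<2^{j+1}$ with probability at most $e^{-\Lambda}$. At most $\log_2(2T)$ such blocks meet $[1,T]$, so Lemma 3.2 applies with $L=T$.

Take $\epsilon=1/(\rho B)$. Lemma 3.1 and (3) give $Z_{\rm hi}\le8\Lambda B$. For $i>i_0$, Lemma 3.1 gives $\kappa_i\le4\Lambda/\epsilon$, so $Z_{\rm lo}\le8\Lambda B$. ∎

### 4.2 Lower Bound

**Theorem 4.2.** *Under (2), every index-only algorithm incurs $R_T(\rho)=\Omega(\sqrt{(T/\rho)\ln\ln T})$ on some Bernoulli instance.*

Suppose $R_T(\rho)\le R$ on all Bernoulli instances, where $R>0$. In this subsection $v$ ranges over possible values of the quantile. Put $\epsilon=64R/T$ and $H=\lceil T/2\rceil$, and define

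$$g_i(u)=\mathbb E_u[\tau_i\wedge H],\qquad G_m(u)=\sum_{i\le m}g_i(u),\qquad J(v)=\min\Big\{m:G_m(v)\ge\frac{T}{16\rho}\Big\}.$$

The first lemma forces the algorithm to serve higher means before lower ones, whatever its rules are.

**Lemma 4.3.** *If $u,v\in[0,1]$ and $v-u\ge\epsilon$, then $G_{J(v)}(u)\le4R/(v-u)$.*

The second says that a rule which retains mean $v$ cannot reject lower means efficiently at all scales. It is a version of the iterated-logarithm bound of Farrell (1964), adapted to rules whose retention probability may be very small. Let $\lambda=\lceil\ln T\rceil$, $d_k=\lambda^{-k}$ and $n_k=\lambda^{2k+1}$. Let $K$ be the largest even integer with $\lambda^K\le T^{\eta/4}$.

**Lemma 4.4.** *There is an absolute $c>0$ such that, for large $T$, the following holds. For any rule $\tau$, any $v\in[1/2,3/4]$, and any $u_1,\dots,u_K$ with $v-u_k\in[d_k,2d_k]$,*

$$\frac1K\sum_{k=1}^Kd_k^2\,\mathbb E_{u_k}[\tau\wedge H]\ge c\,\big(\mathbb P_v\{\tau>n_K\}-1/T\big)\ln\lambda.$$

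Both lemmas are proved in Appendix A.

**Proof of Theorem 4.2.** If $\epsilon>T^{-\eta/4}$, the claim follows from (2). So assume $\epsilon\le T^{-\eta/4}\le d_K$. Let $\mathcal V=\{1/2+j\epsilon:j=0,1,\dots\}\cap[1/2,3/4]$, which has at least $1/(4\epsilon)$ points.

For $v\in\mathcal V$, Lemma 4.3 gives $G_{J(v+\epsilon)}(v)\le T/16$, so $J(v+\epsilon)<J(v)$. The sets $W_v=\{i:J(v+\epsilon)<i\le J(v)\}$ are therefore disjoint, and

$$\sum_{i\in W_v}g_i(v)\ge\frac T{32\rho},\qquad\sum_{v\in\mathcal V}|W_v|\le J(1/2)\le G_{J(1/2)}(0)\le8R. \tag{4}$$

Let $u_k(v)$ be the multiple of $d_k$ with $v-u_k(v)\in[d_k,2d_k)$. Fix $k$ and a value $u$ taken by $u_k(\cdot)$, and let $w$ be the smallest $v\in\mathcal V$ with $u_k(v)=u$. All sets $W_v$ with $u_k(v)=u$ lie in $\{1,\dots,J(w)\}$. By Lemma 4.3, the sum of $g_i(u)$ over them is at most $4R/d_k$. There are at most $1/d_k$ values of $u$, so

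$$\sum_{v\in\mathcal V}\sum_{i\in W_v}d_k^2\,g_i(u_k(v))\le4R.$$

Average over $k$ and apply Lemma 4.4. Since $\mathbb P_v\{\tau_i>n_K\}\ge(g_i(v)-n_K)/T$, the bounds in (4) yield

$$4R\ge c\ln\lambda\left(\frac1{128\rho\epsilon}-\frac{8R(n_K+1)}T\right).$$

As $n_K\le\lambda\sqrt T$, the subtracted term contributes $o(R)$. Substituting for $\epsilon$ gives $R^2=\Omega(T\ln\lambda/\rho)$. ∎

## 5. Algorithm Using a Constant Number of Words

### 5.1 Algorithm and Quantile-Regret Analysis

By Lemma 4.4, a test cannot be efficient at every scale. We therefore tune it to one scale, in the spirit of MOSS (Audibert and Bubeck, 2009). The right scale is the distance from the threshold to $v=\mu_\rho$. We estimate it by substituting the previous phase's average reward for $v$. This single number takes the place of the mixture of earlier arms that Zhu and Nowak (2020) pass between phases.

> **Algorithm 2: DT-A (Anchored Descending Threshold).**
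> **Input:** positive integers $B_0,B_1,\dots$
>
> Set $z=0$, and write $\phi_\sigma(n)=(n/\sigma)^{1/3}+(\sigma n^2)^{1/3}$. For phases $k=0,1,\dots$:
> 1. Run a new sweep with $B=B_k$ for exactly $2^k$ pulls. Give its $i$-th arm the test $(\theta_i,\phi_{\sigma_i})$, where $\sigma_i=|\theta_i-z|+1/B$.
> 2. Set $z$ to the average reward of this phase.

**Theorem 5.1.** *For every instance, $T$ and $\rho$, DT-A incurs*

$$R_T(\rho)\le668\sum_{k=0}^{\lfloor\log_2T\rfloor}\Big(B_k+\frac{2^k}{\rho B_k}\Big).$$

*For fixed $\beta\in[1/2,1)$ and any $b\ge1$, taking $B_k=\lceil b2^{\beta k}\rceil$ gives $R_T(\rho)=O\big(bT^\beta+T^{1-\beta}/(b\rho)\big)$.*

With $\beta=1/2$, the choice $b=1$ gives $O(\sqrt T/\rho)$, and $b=\rho^{-1/2}$ gives $O(\sqrt{T/\rho})$. DT-A stores a constant number of counters and sums. If each reward is first replaced by a Bernoulli bit of that mean, these occupy $O(\log(bT))$ bits.

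The analysis uses two lemmas, proved in Appendix B.

**Lemma 5.2.** *Let $\sigma\in(0,2]$. Under the test $(\theta,\phi_\sigma)$, an arm of mean at least $\theta$ is kept forever with probability at least $1/2$. An arm of mean $\theta-d$, with $d>0$, has $\mathbb E\tau\le6d^{-3/2}\sigma^{-1/2}+27\sigma d^{-3}$.*

**Lemma 5.3.** *Fix $z\in[0,1]$, and let $D=B+L/(\rho B)$. Over at most $L$ pulls of the sweep in Step 1,*

$$\mathbb E\sum_t(v-\mu_{a_t})^+\le333D+\tfrac14L|z-v|.$$

Thus $z$ is harmful when it is too low and also when it is too high. In the latter case, however, the previous phase has earned a surplus in (1), and this surplus pays for the harm.

**Proof of Theorem 5.1.** Let $X_t$ be the reward at time $t$. Let $r_k=\sum(v-X_t)$, summed over the times $t\le T$ in phase $k$. Put $D_k=B_k+2^k/(\rho B_k)$.

Within phase $k$, the martingale sum $\sum(\mu_{a_t}-X_t)$ has expected absolute value at most $2^{k/2}\le D_k$. For $1\le k\le\log_2T$, the preceding phase is complete, so $2^k|z-v|=2|r_{k-1}|$. Applying Lemma 5.3 conditionally on the past gives

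$$\mathbb Er_k^+\le334D_k+\tfrac12\mathbb E|r_{k-1}|.$$

Also $\mathbb Er_0^+\le1\le D_0$. Since $r=2r^+-|r|$, the absolute values telescope:

$$R_T(\rho)=\sum_k\big(2\,\mathbb Er_k^+-\mathbb E|r_k|\big)\le668\sum_kD_k.\qquad∎$$

### 5.2 Lower Bound

Neither memory nor recall can improve this trade-off. The following is the argument of Zhu and Nowak (2020, Theorem 2), transferred to our setting and proved in Appendix B.

**Lemma 5.4.** *Let $\rho\le1/16$ and $\rho'<1/2$. Suppose an arbitrary algorithm has $R_T(\rho')\le R$ on all Bernoulli instances, where $R>0$. Then $R_T(\rho)=\Omega(\min\{T,T/(\rho R)\})$ on some Bernoulli instance.*

Taking $\rho'=1/4$ and $R=\Theta(bT^\beta)$ shows that the second term of Theorem 5.1 is unavoidable, up to the trivial bound $T$. Taking $\rho'=\rho$ gives the following.

**Corollary 5.5.** *Under (2), the minimax quantile regret is $\Theta(\sqrt{T/\rho})$, both for unrestricted algorithms and for non-recalling algorithms with $O(\log T)$ bits.*

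## 6. Algorithms with Finitely Many States

### 6.1 Algorithm and Quantile-Regret Analysis

With $S$ states we can afford only $S$ thresholds, which suggests regret $T/S$. We do better by using thresholds that even good arms rarely pass. An arm's chance of passing then grows exponentially with its mean, so the first arm to pass is selected more finely than the spacing of the thresholds. Rare random transitions replace a counter, as in Hellman and Cover (1970).

> **Algorithm 3: DT-S.**
> **Input:** $S$, $\rho$, integer $\ell\ge2$.
>
> Set $\delta=1/(4S)$, $N=\ell/\delta^2$, $\Lambda=\ln(2N)$, $p=e^{-48\ell}/4$ and $\gamma=\rho p/\ell$. Replace each reward $X$ by a Bernoulli bit of mean $(1+2X)/4$. Start in state $1$. In state $i$, with $\theta_i=3/4+(3-2i)\delta$:
> 1. Draw an arm and pull it at most $N$ times. Discard it as soon as $Y_n<n\theta_i-\sqrt{\Lambda n}$, or if $Y_N<N(\theta_i-\delta/2)$.
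> 2. If it is not discarded, keep it forever.
> 3. Otherwise, if $i<S$, move to state $i+1$ with probability $\gamma$. Repeat.

**Theorem 6.1.** *DT-S incurs*

$$R_T(\rho)\le\frac{2T\ln(e/\rho)}{S\ell}+\frac{96S\Lambda\ell e^{48\ell}}\rho.$$

*Under (2), this has two consequences.*

- *If $S^2\le\rho T^{1-\eta}$, then $\ell=\lfloor\eta\ln T/96\rfloor$ gives $O\big(T\ln(1/\rho)/(S\ln T)\big)$.*
- *For any $S$, using $\ell=2$ and only $S\wedge\lceil\sqrt{\rho T}\rceil$ states gives $O\big((T/S+\sqrt{T/\rho})\ln T\big)$.*

We work with the transformed means, which lie in $[1/4,3/4]$. The transformation halves the regret. Let $\pi_i(u)$ be the probability that state $i$ keeps an arm of mean $u$.

**Lemma 6.2.** *Each $\pi_i$ is non-decreasing. For $u,w\in[1/4,3/4]$:*

- *(a) if $u\ge\theta_i-3\delta$, then $\pi_i(u)\ge p$;*
- *(b) if $u\le w\le\theta_i-\delta$, then $\pi_i(u)\le e^{-2\ell(w-u)/\delta}\pi_i(w)$.*

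The proof is in Appendix C.

**Proof of Theorem 6.1.** Let $v=(1+2\mu_\rho)/4$. Let $i^*$ be the last state with $\theta_{i^*}\ge v+\delta$. Since $\theta_1=3/4+\delta$ and $\theta_S=1/4+3\delta$, this state exists and satisfies $\theta_{i^*}\le v+3\delta$. Put $v_i=v\wedge(\theta_i-\delta)$, so that $v-v_i\le2\delta(i-i^*)^+$.

By Lemma 6.2(a), each state $i\ge i^*$ keeps a fresh arm with probability at least $\rho p$. So, if run indefinitely, the algorithm almost surely keeps some arm. Let $U$ be its mean and $I$ the state that keeps it. Then

$$\tfrac12R_T(\rho)\le T\,\mathbb E[v-v_I]+T\,\mathbb E(v_I-U)^++Z,$$

where $Z$ is the expected sum of $(v_i-u)^+$ over all pulls in Step 1, with $i$ and $u$ the current state and mean.

*First term.* Once entered, a state $i\ge i^*$ is ever left with probability at most $\gamma/(\gamma+\rho p)=1/(\ell+1)$. Hence $\mathbb E(I-i^*)^+\le1/\ell$, and $\mathbb E[v-v_I]\le2\delta/\ell$.

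*Second term.* Given $I=i$, the law of $U$ is that of a fresh mean reweighted by $\pi_i$. The normalising constant is at least $\rho\pi_i(v_i)$. By Lemma 6.2(b),

$$\Pr\{U\le v_i-x\mid I=i\}\le\min\{1,e^{-2\ell x/\delta}/\rho\}.$$

Integrating over $x\ge0$ gives $\mathbb E(v_I-U)^+\le\delta\ln(e/\rho)/(2\ell)$.

*Third term.* Each state $i<i^*$ tests at most $1/\gamma$ arms in expectation. By Lemma 3.1, testing a mean $v-\Delta<v$ once in each of these states costs at most $\sum_{j\ge1}4\Lambda\Delta/(\Delta+2j\delta)^2\le2\Lambda/\delta$. The states $i\ge i^*$ together test at most $1/(\rho p)\le1/\gamma$ arms in expectation. Each such test costs at most $\sup_{x>0}4\Lambda x/(x+\delta)^2=\Lambda/\delta$. Thus $Z\le3\Lambda/(\delta\gamma)$.

Adding the three terms proves the bound. For the first consequence, $e^{48\ell}\le T^{\eta/2}$ and $S/\rho\le T^{1-\eta}/S$, so the second term of the bound is $O(T^{1-\eta/2}\ln^2T/S)$. The second consequence follows by substitution. ∎

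### 6.2 Lower Bound

**Theorem 6.3.** *Under (2), for $S\le T$, every $S$-state algorithm incurs $R_T(\rho)=\Omega\big(T\ln(1/\rho)/(S\ln T)\big)$ on some Bernoulli instance.*

A rule need not be monotone: it may favour any set of means. We therefore construct a single instance containing a decoy for every state, namely a worse mean on which that state wastes time. The next lemma, proved in Appendix C, ensures that all the decoys fit.

**Lemma 6.4.** *Let $g:\{0,\dots,N\}\to[1,T]$ and $F(m)=\max_{0\le j<m}(m-j)g(j)$. Then*

$$\sum_{m=1}^N\ln\Big(1+\frac{g(m)}{F(m)}\Big)\le17\ln(3NT).$$

**Proof of Theorem 6.3.** Here let $N=\lceil300S\ln T/\ln(1/(2\rho))\rceil$, so that $3NT\le T^{12}$. Let $H=\lceil T/2\rceil$, and let $\tau_s$ be the rule of state $s$. Put $g_s(j)=\mathbb E_{j/N}[\tau_s\wedge H]$, with $F_s$ as in Lemma 6.4.

Sum that lemma over $s$ and average over $m$. For some $m$, the ratios $x_s=g_s(m)/F_s(m)$ satisfy

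$$\ln\Big(1+\sum_sx_s\Big)\le\sum_s\ln(1+x_s)\le\frac{204S\ln T}N\le\ln\frac1{2\rho}.$$

Let $j_s<m$ attain $F_s(m)$. Give weight $1$ to $m$, add weight $x_s$ at $j_s$ for each $s$, and normalise. Let a fresh arm be Bernoulli with mean $\xi/N$, where $\xi$ has this law. Then $\Pr\{\xi=m\}\ge2\rho$, so $\mu_\rho=m/N$.

Fix $s$. Because $x_s(m-j_s)g_s(j_s)=g_s(m)$, the quantity $\mathbb E[(m-\xi)g_s(\xi)]$ is at least $\mathbb E[g_s(\xi)\mathbf 1\{\xi=m\}]$. It is also at least $\mathbb E[g_s(\xi)\mathbf 1\{\xi<m\}]$. Hence it is at least $\frac12\mathbb E[g_s(\xi)]$.

Let $\nu_s$ be the expected number of arms that start in state $s$ during the first $H$ pulls. These arms account for all of those pulls, and each has at least $H$ pulls available. A fresh arm is independent of the past, so

$$H\le\sum_s\nu_s\,\mathbb E[g_s(\xi)],\qquad R_T(\rho)\ge\frac1N\sum_s\nu_s\,\mathbb E[(m-\xi)g_s(\xi)]\ge\frac H{2N}.$$

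Substituting for $N$ proves the theorem. ∎

## 7. Conclusion

We have shown that recall does not improve the order of the minimax quantile regret. Without recall, the rate is governed by what passes between arms. A constant number of words gives the optimal rate, a counter alone loses $\sqrt{\ln\ln T}$, and a fixed number of states forces regret of order at least $T/\ln T$.

Our $S$-state bounds match up to constants when $S^2\le\rho T^{1-\eta}$, and again once $S$ is a large enough power of $T$ to run DT-A. In between, they match only up to logarithmic factors. We have not optimised the constants or evaluated the algorithms empirically, and we leave these questions open.

## A. Proofs from Section 4.2

**Proof of Lemma 4.3.** Let an arm have mean $v$ with probability $2\rho$, and mean $u$ otherwise. Then $\mu_\rho=v$. Let $m$ be the smaller of $J(v)$ and the first index at which $G_m(u)\ge T/8$. For $i\le m$,

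$$\mathbb E\sum_{j<i}(\tau_j\wedge H)\le2\rho\,G_{m-1}(v)+G_{m-1}(u)<T/4.$$

By Markov's inequality, the sum is below $T/2$ with probability at least $1/2$. On that event no term was truncated, so arm $i$ starts with at least $H$ pulls remaining. Independently, it has mean $u$ with probability at least $1/2$. Therefore $R\ge\frac14(v-u)G_m(u)$. This gives $G_m(u)\le4R/(v-u)\le T/16$, which forces $m=J(v)$. ∎

**Proof of Lemma 4.4.** For large $T$ we have $\lambda\ge8$, $n_K\le H$ and $K\ge8\sqrt\lambda\ln\lambda$. In particular, all $u_k$ lie in $[1/4,3/4]$. Put $p_k=\mathbb P_v\{\tau>n_k\}$ and $e_k=d_k^2\,\mathbb E_{u_k}[\tau\wedge H]$. We may assume $p_K>1/T$. It suffices to find $K/4$ indices with $e_k=\Omega(p_K\ln\lambda)$.

*Step 1.* Let $n=n_{k-1}$, so that $nd_k^2=1/\lambda$. By (F1), the event $Y_n\le nv+\sqrt{n\lambda}$ fails with $\mathbb P_v$-probability at most $T^{-2}\le p_{k-1}/2$. On this event, (F2) gives

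$$\ln\frac{d\mathbb P_{u_k}}{d\mathbb P_v}\ge-12d_k\big(2nd_k+\sqrt{n\lambda}\big)\ge-15.$$

With $c_1=e^{-15}/4$, it follows that

$$\mathbb P_{u_k}\{\tau>n_{k-1}\}\ge2c_1p_{k-1}. \tag{5}$$

Hence $e_k\ge2c_1p_{k-1}/\lambda$. If $p_{K/2}\ge\lambda^2p_K$, then $e_k\ge2c_1\lambda p_K$ for all $k\le K/2$, and we are done.

*Step 2.* Otherwise,

$$\sum_{k=K/2+1}^K(1-p_k/p_{k-1})\le\ln(p_{K/2}/p_K)\le2\ln\lambda.$$

At most $2\sqrt\lambda\ln\lambda\le K/4$ terms exceed $\lambda^{-1/2}$. So at least $K/4$ indices satisfy $p_{k-1}-p_k\le p_{k-1}/\sqrt\lambda$. Fix one of them.

If $\mathbb P_{u_k}\{\tau>n_k\}\ge c_1p_{k-1}$, then $e_k\ge c_1\lambda p_K$, since $n_kd_k^2=\lambda$.

If not, consider $A=\{n_{k-1}<\tau\le n_k\}$. By (5), $\alpha=\mathbb P_{u_k}(A)\ge c_1p_{k-1}$, whereas $\alpha'=\mathbb P_v(A)\le p_{k-1}/\sqrt\lambda$. Applying (F2) and (F3) at time $\tau\wedge n_k$ gives

$$24e_k\ge\mathrm{kl}(\alpha,\alpha')\ge\alpha\ln\frac{\alpha}{e\alpha'}\ge c_1p_K\ln\frac{c_1\sqrt\lambda}{e}\ge\frac{c_1}4p_K\ln\lambda$$

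for large $T$. ∎

## B. Proofs from Section 5

**Proof of Lemma 5.2.** For $j\in\mathbb Z$, on the block $2^j\le n\sigma^2<2^{j+1}$ we have $\phi_\sigma(n)\ge(2^{j/3}+2^{2j/3})/\sigma$. By (F1), an arm of mean at least $\theta$ is discarded in this block with probability at most

$$\exp\big(-(2^{-j/3}+2+2^{j/3})\big)\le e^{-3-0.23|j|}.$$

The sum over $j$ is at most $e^{-3}(1+2/0.23)<1/2$.

For the second claim, Lemma 3.1 gives $dm\le(m/\sigma)^{1/3}+(\sigma m^2)^{1/3}+1$. One of the three terms is at least $dm/3$, so

$$m\le\max\{(3/d)^{3/2}\sigma^{-1/2},\ 27\sigma d^{-3},\ 3/d\}.$$

The first and last entries are at most $6d^{-3/2}\sigma^{-1/2}$, as $d\sigma\le2$. Let $N\to\infty$. ∎

**Proof of Lemma 5.3.** Put $y=|z-v|$. By Lemma 5.2 we may apply Lemma 3.2, and we take $\epsilon=250D/L$. Then

$$\epsilon\ge\frac{250B}L,\qquad\epsilon\ge\frac{250}{\rho B},\qquad\rho\epsilon^2\ge\frac{250^2}L.$$

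The thresholds are $1/B$ apart, so the $j$-th smallest $\sigma_i$ is at least $j/(2B)$. By rearrangement, for distinct indices $i_j$ and non-increasing weights $\omega_j\ge0$,

$$\sum_j\omega_j\sigma_{i_j}^{-1/2}\le\sum_j\omega_j\sqrt{2B/j}. \tag{6}$$

*Step 1: thresholds above $v$.* Fix a mean $v-\Delta$ with $\Delta>\epsilon$, and put $d_i=\theta_i-v+\Delta$. The $j$-th lowest threshold above $v$ has $d_i\ge\Delta+(j-1)/B\ge\max\{\Delta,j/B\}$. By (6),

$$\sum_{i\le i_0}6\Delta d_i^{-3/2}\sigma_i^{-1/2}\le6\sqrt2\,\Delta B\int_0^\infty\frac{dx}{\max\{\Delta,x\}^{3/2}\sqrt x}=18\sqrt2\,B\le26B.$$

Also $\sigma_i\le d_i+y$, so (3) gives

$$\sum_{i\le i_0}27\Delta\sigma_id_i^{-3}\le54B(1+y/\epsilon).$$

By Lemma 5.2, $Z_{\rm hi}\le80B+0.216Ly$.

*Step 2: the remaining thresholds.* For $i=i_0+j$, Lemma 5.2 gives $\kappa_i\le6(\epsilon\sigma_i)^{-1/2}+27\sigma_i/\epsilon^2$, and $\sigma_i\le y+2j/B$. We use

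$$\sum_{j\ge1}q^{j-1}=\frac2\rho,\qquad\sum_{j\ge1}jq^{j-1}=\frac4{\rho^2},\qquad\sum_{j\ge1}\frac{q^{j-1}}{\sqrt j}\le3\sqrt{2/\rho},$$

where the last bound follows by splitting the sum at $j=2/\rho$. Together with (6), these give

$$Z_{\rm lo}\le36\sqrt{\frac B{\rho\epsilon}}+\frac{54y+216/(\rho B)}{\rho\epsilon^2}\le3B+0.001Ly+\frac L{\rho B}.$$

The bound in Lemma 3.2 is therefore at most $250D+83B+3L/(\rho B)+0.217Ly\le333D+Ly/4$. ∎

**Proof of Lemma 5.4.** Let $\Delta=\min\{1/4,1/(768\rho R)\}$. Give arms three hidden types, with probabilities $1/2$, $1/2-2\rho$ and $2\rho$. In instance $\mathcal I_0$ their means are $1/2$, $1/2-\Delta$ and $1/2-\Delta$. Instance $\mathcal I_1$ raises the third mean to $1/2+\Delta$. Let $Q$ count the pulls of third-type arms.

In $\mathcal I_0$ we have $\mu_{\rho'}=1/2$, so the last two types receive at most $\min\{T,R/\Delta\}$ pulls in expectation. They are indistinguishable there, so $\mathbb E_{\mathcal I_0}Q\le4\rho\min\{T,R/\Delta\}$.

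By the chain rule and (F2), the divergence from the joint law of types and history under $\mathcal I_0$ to that under $\mathcal I_1$ is at most $24\Delta^2\,\mathbb E_{\mathcal I_0}Q\le96\rho R\Delta\le1/8$. Pinsker's inequality gives $\mathbb E_{\mathcal I_1}Q\le4\rho T+T/4\le T/2$. In $\mathcal I_1$ we have $\mu_\rho=1/2+\Delta$, and hence $R_T(\rho)\ge\Delta T/2$. ∎

## C. Proofs from Section 6

**Proof of Lemma 6.2.** Keeping an arm is an increasing event in its bits, so $\pi_i$ is non-decreasing.

(a) By (F1), $\pi_i(\theta_i)\ge1-Ne^{-2\Lambda}-e^{-\ell/2}\ge1/2$. This settles the case $u\ge\theta_i$. For $0<\theta_i-u\le3\delta$, apply the Cauchy–Schwarz inequality to the likelihood ratio of $N$ bits:

$$\frac14\le\pi_i(\theta_i)^2\le\pi_i(u)\Big(1+\frac{(\theta_i-u)^2}{u(1-u)}\Big)^N\le\pi_i(u)\,e^{48\ell}.$$

(b) If the arm is kept, then $Y_N-Nx\ge N\delta/2$ for all $x\le w$. Since $x(1-x)\le1/4$, (F2) gives $\ln(d\mathbb P_u/d\mathbb P_w)\le-2N\delta(w-u)=-2\ell(w-u)/\delta$ on this event. ∎

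**Proof of Lemma 6.4.** Extend $F$ to $N+1$ and $N+2$ by maximising over $j\le N$. Then $F$ is non-decreasing, with values in $[1,3NT]$. Put $x_m=g(m)/F(m)$.

*Step 1: terms with $x_m\ge1$.* Here $F(m+2)\ge2g(m)\ge(1+x_m)F(m)$. These terms contribute at most

$$\sum_{m=1}^N\ln\frac{F(m+2)}{F(m)}\le2\ln(3NT).$$

*Step 2: terms with $x_m<1$.* Let $\bar g(m)=\max_{j\le m}g(j)$. Split $\{1,\dots,N\}$ into maximal intervals on which both $\lfloor\log_2F\rfloor$ and $\lfloor\log_2\bar g\rfloor$ are constant. Both functions are non-decreasing, so the number of intervals is at most $1+\log_2(NT)+\log_2T\le3\ln(3NT)$.

On an interval $[a,b]$ with $b>a$, every $m$ satisfies

$$F(m)\ge\frac{F(b)}2\ge\frac{(b-a)\,\bar g(a)}2\ge\frac{(b-a)\,g(m)}4.$$

Hence $\sum_{a\le m<b}x_m\le4$. As $\ln(1+x)\le x$, the terms with $x_m<1$ contribute at most $5$ per interval, including intervals of one point. Their total is at most $15\ln(3NT)$. Adding the two steps proves the lemma. ∎
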